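\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\len}{len}
\DeclareMathOperator{\ATT}{ATT}
\DeclareMathOperator{\FNN}{FNN}
\DeclareMathOperator{\Relu}{Relu}
\DeclareMathOperator{\softmax}{softmax}

\title{Memorization without Position Encoding Needs Three Attention Layers,\\ Even with Chain of Thought}
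\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Yu, Gao and Zhang determined which finite datasets a causal transformer without position encoding can memorize, with and without chain of thought (CoT). Their networks use attention in three layers. Two causal layers are commonly believed to be enough to recover word order, which suggests that one of the three is redundant. We prove that it is not. We give two explicit binary sentences of length $2422$ on which every transformer with two attention layers has exactly the same output and generates the same CoT, whatever its weights, width, heads and precision. We first characterize the datasets that can be memorized at each depth and show that depth three is as strong as any depth. Next, we construct $2^{\Omega(L)}$ sentences of length $L$ that two layers cannot tell apart, so on some datasets of $N$ sentences of length $O(\log N)$ two layers do no better than a constant guess. Finally, we prove a dichotomy for tasks computed by strongly connected finite automata: the depth needed to memorize such a task at every length is one or three, and never two. In particular, no two-layer transformer can always output the previous token, even at one fixed input length and with unlimited CoT.
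\end{abstract}

\section{Introduction}

Autoregressive transformers \cite{vaswani} underlie current language models, and chain of thought (CoT) \cite{wei} lets them write intermediate tokens before they answer. Theory explains the benefit of CoT as a substitute for depth: a shallow transformer that generates many tokens can carry out a long serial computation \cite{feng,merrill,li}.

Yu, Gao and Zhang \cite{ygz} studied CoT through memorization. For causal transformers without position encoding, they found exactly which finite datasets can be fitted. Without CoT there is only one obstruction, namely that the sentences $a,aa,aaa,\dots$ all receive the same output. Their memorizing network is deep, but only three of its layers use attention. The first computes symbol frequencies, the second finds the length of each prefix, and the third collects the sentence.

One attention layer is not enough, since it ignores the order of all tokens but the last. The case of two layers is less clear. If each sentence begins with a reserved start symbol, the first layer can compute the position of every token \cite{kazemnejad}, and the second can read the sentence. Irie \cite{irie} records the common view that no such symbol is needed: with two or more causal layers, inputs that differ at one position give different outputs at all later positions. This leads to our first question.

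\medskip
\noindent{\bf Question 1.} Do the memorization theorems of \cite{ygz} hold with two attention layers?
\medskip

Even if they do not, CoT might make up for the missing layer. It is also possible that the exceptions never matter for a natural task.

\medskip
\noindent{\bf Question 2.} Can CoT replace the third layer, at least for simple finite-state tasks?
\medskip

We answer both questions in the negative. Our contributions are the following.

{\bf 1. The datasets that can be memorized at each depth are determined.}
Two layers see exactly the last symbol of a nonconstant sentence and its \emph{profile}, the multiset of pairs (symbol, symbol frequencies up to that position). We call sentences that agree in these data \emph{twins}. Three layers see the whole sentence. Hence depth three, with parameters in $\{-1,0,1\}$, memorizes every finite dataset that any transformer memorizes, with or without CoT.

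{\bf 2. Distinct twins exist, so three attention layers are necessary.}
We give a pair of length $2422$ that can be checked by hand. A dataset of these two sentences defeats all two-layer transformers, with any amount of CoT. We also construct $2^{\Omega(L)}$ pairwise twins of length $L$.

{\bf 3. Strongly connected finite-state tasks need one layer or three.}
If the label depends only on the symbol counts and the last symbol, then one layer is enough at every length. Every other such task needs three layers at infinitely many lengths, even with CoT. Examples are the previous token, the flip-flop, and multiplication in any nonabelian finite group.

\medskip
Thus the number of attention layers in \cite{ygz} is optimal. The lower bounds assume nothing about size, precision or margin, and they allow a different transformer for each input length.

\section{Related work}

{\bf Memorization.}
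The number of parameters that transformers need for memorization is studied in \cite{kim,mahdavi,kajitsuka}. The work closest to ours is \cite{ygz}, whose model we adopt. That three attention layers are \emph{sufficient} can be read off its proof of Theorem~4.1, and we reuse its idea of recovering the length from Bertrand's postulate \cite[Lemma~C.1]{ygz}. Our main contribution is necessity.

{\bf Order without position encoding.}
Causal masking is known to supply positional information \cite{haviv,kazemnejad,irie}. Hayakawa and Sato \cite{hayakawa} use extra layers to simulate a start symbol when the first two tokens differ. Nikolaou et al.\ \cite{nikolaou} prove that almost every transformer \emph{with} position encoding is injective. To our knowledge, the only inputs previously known to collide for all weights at depth two or more were constant sentences \cite{ygz}; see also \cite{furuya}. The representational collapse of \cite{barbero,pasten} is approximate and sets in at a length that depends on the network. The depth lower bounds of \cite{chen} limit width and precision, and those of \cite{yang} concern one fixed-precision network on inputs of all lengths. None of these results rules out memorizing a fixed finite dataset of equal-length sentences with a large enough network.

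{\bf Borrowed techniques.}
The types of Section~\ref{sec:memo} adapt colour refinement with mean aggregation from graph neural networks \cite{xu}. Cancelling alternate vertices of a cube is the classical way to build sets with equal X-rays in discrete tomography; see \cite{alpers}. Dulio, Gardner and Peri \cite{dulio} obtained distinct lattice sets with equal counts on all lines through finitely many given lattice points, which is the closest analogue of our construction. The Chinese remainder theorem is the standard tool for prescribing common divisors of nearby lattice points \cite{herzog}. In our setting the points must also lie on one monotone path, and for Section~\ref{sec:fs} all but one of them must have no effect on a given automaton.

\section{Prerequisite}

\paragraph{Data.}
Let $\Gamma$ be a set of $T\ge2$ symbols and let $\gamma_0\notin\Gamma$ be a stop symbol. A \emph{word} is a finite sequence over $\Gamma$, and a \emph{sentence} is a nonempty word. We write $\len(x)$ for the length of $x$, $x[i]$ for its $i$-th symbol and $x_{[i]}$ for its prefix of length $i$. A sentence is \emph{constant} if it uses one symbol only. A \emph{language} is a set $S$ of pairs $(x,y)$ with distinct sentences $x$ and labels $y\in\Gamma$.

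The \emph{count vector} $\Psi(x)\in\Z^T$ lists the number of occurrences of each symbol in $x$. Put $\e_a=\Psi(a)$ for $a\in\Gamma$. For a nonzero vector $P\ge0$, put $[P]=P/\|P\|_1$.

\begin{definition}
The \emph{profile} of a sentence $x$ is the multiset
\[
\Pi(x)=\big\{\!\!\big\{\,\big(x[i],\,[\Psi(x_{[i]})]\big)\ :\ 1\le i\le\len(x)\,\big\}\!\!\big\}.
\]
Two sentences are \emph{twins} if they have the same profile and the same last symbol.
\end{definition}

The first components of $\Pi(x)$ determine $\Psi(x)$. Therefore
\begin{equation}\label{eq:extend}
\Pi(x)=\Pi(z)\quad\Longrightarrow\quad xw\text{ and }zw\text{ are twins for every sentence }w.
\end{equation}

\paragraph{Autoregressive transformer.}
We use the architecture of \cite{ygz}. Each symbol is replaced by an embedding vector, which gives a matrix with one row per position. No position encoding or start symbol is added. A hidden layer maps a matrix $X$ to $Y+\FNN(Y)$, where
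\[
Y=XU+\ATT(X),\qquad
\ATT(X)=\sum_{h}\softmax(XQ_hK_hX^{\top}+\mathrm{Mask})\,XV_h .
\]
The mask restricts row $i$ to rows $1,\dots,i$, and $\FNN$ applies $y\mapsto\Relu(yE_1+\beta)E_2$ to each row. The \emph{depth} is the number of hidden layers, which is at least one. A hidden layer is an \emph{attention layer} if its $\ATT$ is not identically zero. The output $\F(x)\in\R^{T+1}$ is an affine function of the last row of the last layer. Its largest entry, with ties broken by a fixed rule, gives the prediction $\widehat\F(x)\in\Gamma\cup\{\gamma_0\}$.

Parameters are arbitrary real numbers unless stated otherwise. A transformer is \emph{simple} if each layer has one head, with $Q=K=0$, and all parameters lie in $\{-1,0,1\}$. A simple transformer has precision $q$ in the sense of \cite{ygz} for every $q\ge1$.

\paragraph{Transformers with or without CoT.}
A \emph{no-CoT-transformer} answers $\widehat\F(x)$ on input $x$. A \emph{CoT-transformer} repeatedly appends its prediction to the input until it predicts $\gamma_0$, and it answers with the last symbol appended. A transformer of either kind \emph{memorizes} $S$ if it answers $y$ on $x$ for every $(x,y)\in S$.

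\section{Memorization ability of shallow transformers}\label{sec:memo}

This section describes what a transformer of a given depth can see, and deduces what it can memorize. Proofs not given in the main text are in the Appendix.

\subsection{Memorization without CoT}

Define the \emph{types} of a sentence $x$ recursively. Let $\tau_0(x)$ be its last symbol. Let $\mu_d(x)$ be the distribution of $\tau_d(x_{[i]})$ for $i$ uniform in $\{1,\dots,\len(x)\}$, and put
\[
\tau_{d+1}(x)=\big(\tau_d(x),\mu_d(x)\big).
\]
Thus $\tau_1(x)$ consists of the last symbol and $[\Psi(x)]$, and $\mu_1(x)=\Pi(x)/\len(x)$.

\begin{lemma}\label{lem:type}
If $\F$ has at most $D$ attention layers and $\tau_D(x)=\tau_D(z)$, then $\F(x)=\F(z)$.
\end{lemma}

\begin{proposition}\label{prop:types}
Let $x$ and $z$ be sentences.
\begin{enumerate}
\item If $x$ is constant and $d\ge1$, then $\tau_d(x)=\tau_d(z)$ if and only if $z$ is constant with the same symbol.
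\item If $x$ is not constant, then $\tau_2(x)=\tau_2(z)$ if and only if $x$ and $z$ are twins.
\item If $x$ is not constant and $d\ge3$, then $\tau_d(x)=\tau_d(z)$ if and only if $x=z$.
\end{enumerate}
\end{proposition}

On finite languages, equality of types is the only obstruction.

\begin{theorem}\label{th:nocot}
Let $S$ be a language of $N$ sentences of length at most $L$, and let $D\ge1$. A no-CoT-transformer with at most $D$ attention layers can memorize $S$ if and only if sentences of $S$ with the same type $\tau_D$ have the same label. In that case, a simple transformer of depth $D$ and width $O(N^3L^5)$ memorizes $S$.
\end{theorem}

For $D\ge3$, this condition is the one in \cite[Theorem~4.1]{ygz}.

\begin{remark}\label{rem:general}
The proof of Lemma~\ref{lem:type} uses only one property of an attention layer: the new row $i$ is a function of the old row $i$ and the empirical distribution of rows $1,\dots,i$. So all our lower bounds also hold with LayerNorm, arbitrary feedforward blocks, arbitrary content-based scores, and averaging hard attention.
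\end{remark}

\subsection{Memorization with CoT}

\begin{theorem}\label{th:cot}
Let $S$ be a language of $N$ sentences.
\begin{enumerate}
\item If some CoT-transformer memorizes $S$, then a simple one of depth three does so with the same chains. Its width is $O(N^3L_1^5)$, where $L_1$ bounds the length of a sentence together with its chain.
\item A CoT-transformer with at most two attention layers generates the same chain on any two twins. If it memorizes $S$ and $S$ has no constant sentence, then a no-CoT-transformer of depth two also memorizes $S$.
\end{enumerate}
\end{theorem}

With real parameters, a single three-layer network separates sentences of all lengths at once.

\begin{proposition}\label{prop:inj}
There is a transformer of depth three and width $8T$, with one head, whose last hidden row is different for any two distinct nonconstant sentences.
\end{proposition}

\section{Three attention layers are necessary for memorization}\label{sec:nec}

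By Section~\ref{sec:memo}, two layers fail as soon as distinct twins exist. In this section we construct such twins.

\subsection{Two sentences that two layers cannot separate}

Fix distinct symbols $a,b$, and define
\begin{gather*}
u_1=a^{224}b^{215},\quad u_2=a^{49}b^{47},\quad u_3=a^{33}b^{32},\quad u_4=a^{102}b^{98},\\
u_5=a^{82}b^{77},\quad u_6=a^{329}b^{315},\quad u_7=a^{410}b^{394},
\end{gather*}
\begin{align*}
x^*&=u_1\,\underline{ab}\,u_2\,\underline{ba}\,u_3\,\underline{ba}\,u_4\,\underline{ab}\,u_5\,\underline{ba}\,u_6\,\underline{ab}\,u_7\,\underline{ab}\;a,\\
z^*&=u_1\,\underline{ba}\,u_2\,\underline{ab}\,u_3\,\underline{ab}\,u_4\,\underline{ba}\,u_5\,\underline{ab}\,u_6\,\underline{ba}\,u_7\,\underline{ba}\;a.
\end{align*}
Both sentences have length $2422$.

\begin{theorem}\label{th:pair}
The sentences $x^*$ and $z^*$ are twins. Hence no transformer with at most two attention layers memorizes $S^*=\{(x^*,b),(z^*,a)\}$, with or without CoT.
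\end{theorem}

\begin{proof}
At a position that is not underlined, the two sentences have the same symbol and the same prefix counts. It remains to compare the fourteen underlined positions. The frequency vector at each of them is determined by the ratio $\#a/\#b$ of the prefix ending there. The table lists these ratios.
\begin{center}
\begin{tabular}{cc cc cc}
\toprule
counts at the & pair & \multicolumn{2}{c}{ratio at its $a$} & \multicolumn{2}{c}{ratio at its $b$}\\
end of the pair & in $x^*$ & in $x^*$ & in $z^*$ & in $x^*$ & in $z^*$\\
\midrule
$(225,216)$   & $ab$ & $45/43$   & $25/24$   & $25/24$   & $28/27$\\
$(275,264)$   & $ba$ & $25/24$   & $275/263$ & $137/132$ & $25/24$\\
$(309,297)$   & $ba$ & $103/99$  & $309/296$ & $28/27$   & $103/99$\\
$(412,396)$   & $ab$ & $412/395$ & $103/99$  & $103/99$  & $137/132$\\
$(495,474)$   & $ba$ & $165/158$ & $45/43$   & $247/237$ & $165/158$\\
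$(825,790)$   & $ab$ & $275/263$ & $165/158$ & $165/158$ & $412/395$\\
$(1236,1185)$ & $ab$ & $309/296$ & $412/395$ & $412/395$ & $247/237$\\
\bottomrule
\end{tabular}
\end{center}
The third and fourth columns are permutations of each other, and so are the fifth and sixth. Thus $\Pi(x^*)=\Pi(z^*)$, and both sentences end in $a$. Now apply Lemma~\ref{lem:type}, Proposition~\ref{prop:types}(2) and Theorem~\ref{th:cot}(2).
\end{proof}

So the position sensitivity asserted in \cite{irie} fails at depth two for every choice of weights. By Proposition~\ref{prop:inj}, it holds at depth three for suitable weights.

\subsection{Exponentially many twins}

The example comes from a general identity. Treat profiles as formal sums of their elements. Suppose that a factor $ab$ ends a prefix with count vector $P$. Replacing it by $ba$ subtracts
\begin{equation}\label{eq:swap}
\partial_{ab}(P)=(a,[P-\e_b])+(b,[P])-(b,[P-\e_a])-(a,[P])
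\end{equation}
from the profile. Seven such terms can be made to cancel.

\begin{lemma}[Seven swaps]\label{lem:seven}
Let $r,s,t$ be positive integers and let $X\in\Z^T$. For $\eps=(i,j,k)\in\{0,1\}^3\setminus\{0\}$, put
\[
\sigma_\eps=ir+js+kt,\qquad P_\eps=\frac{X+ir\,\e_a+js\,\e_b}{\sigma_\eps}.
\]
If $P_\eps\ge\e_a+\e_b$ for all $\eps$, then $\sum_{\eps\ne0}(-1)^{i+j+k}\,\partial_{ab}(P_\eps)=0$.
\end{lemma}

To use the lemma, the seven points must be integer vectors on one monotone path. The table above is the case $(r,s,t)=(3,6,2)$ and $X=(2472,2370)$. Many independent copies of this configuration fit on a single path.

\begin{theorem}\label{th:many}
For every $L\ge1$ there are $2^{\lfloor L/35640\rfloor}$ distinct sentences of length $L$ over $\{a,b\}$ that are pairwise twins. Consequently, for every $N\ge2$ there is a language of $N$ sentences of one length $O(\log N)$ with the following properties, both with and without CoT.
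\begin{enumerate}
\item A simple transformer of depth three memorizes it.
\item Every transformer with at most two attention layers is correct on at most $\lceil N/T\rceil$ of its sentences.
\end{enumerate}
\end{theorem}

These lengths are of the same order as in \cite[Theorem~5.1]{ygz}, where $\Omega(N)$ fixed-precision parameters are shown to be necessary. With two attention layers, no number of parameters is sufficient.

\subsection{Extra symbols and position encoding}

When depth is unrestricted, one unused symbol lets a CoT-transformer memorize every finite language, and position encoding does not help it on nonconstant sentences \cite[Corollary~4.12 and Proposition~4.10]{ygz}. At depth two, both conclusions are reversed. Theorem~\ref{th:pair} holds over every alphabet that contains $a$ and $b$, so unused symbols do not help with $S^*$. Positional information does help.

\begin{proposition}\label{prop:pos}
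\begin{enumerate}
\item With position encoding, a CoT-transformer of depth two memorizes $S^*$.
\item Suppose that in each sentence of a finite language $S$, the first symbol never occurs again. Then a simple no-CoT-transformer of depth two memorizes $S$.
\end{enumerate}
\end{proposition}

The second statement rests on the observation of \cite{kazemnejad}. By Corollary~\ref{cor:suffix} below, it fails for a start symbol that may recur, such as a document separator.

\section{Memorization of finite-state tasks with two layers is hard}\label{sec:fs}

This section shows that twins obstruct every order-dependent task in a large natural class.

\begin{definition}
A \emph{finite-state task} is a labelling $R$ of all sentences such that $R(x)$ is a function of the state reached on $x$ by a deterministic finite automaton. It is \emph{strongly connected} if the automaton can be chosen so that every state is reachable from every state. Let $D_R(n)$ be the least $D\ge1$ such that a transformer with at most $D$ attention layers, with or without CoT, memorizes $\{(x,R(x)):\len(x)=n\}$.
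\end{definition}

Theorem~\ref{th:nocot} gives $D_R(n)\le3$ for all $R$ and $n$.

\begin{theorem}\label{th:dich}
Let $R$ be a strongly connected finite-state task.
\begin{enumerate}
\item If $R(x)$ depends only on $\Psi(x)$ and the last symbol of $x$, then $D_R(n)=1$ for all $n$.
\item Otherwise, $D_R(n)=3$ for all $n$ in an infinite arithmetic progression.
\end{enumerate}
\end{theorem}

\begin{example}
The second case includes the following tasks, the last two of which are standard tests of state tracking \cite{liu}.
\begin{itemize}
\item Output the symbol $k$ places before the last one, for a fixed $k\ge1$. (Short inputs are padded on the left with a fixed symbol.)
\item Given a sequence of instructions ``write $0$'', ``write $1$'' and ``keep'', output the stored bit.
\item Output the product of a sequence of elements of a nonabelian finite group.
\end{itemize}
Strong connectivity cannot be dropped. The profile reveals the first symbol, so the task of outputting it has $D_R(n)=2$ for all $n\ge3$.
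\end{example}

\paragraph{Hiding a rearrangement.}
Theorem~\ref{th:dich} follows from a stronger fact. Any rearrangement at the end of a sentence can be compensated by earlier swaps that a given automaton does not notice.

\begin{theorem}\label{th:hide}
Fix a strongly connected automaton, a word $u$, and sentences $w_1,\dots,w_m$ with the same count vector. There are words $p_1,\dots,p_m$ such that
\begin{enumerate}
\item each $p_i$ begins with $u$ and takes the initial state back to itself, and
\item $\Pi(p_1w_1)=\dots=\Pi(p_mw_m)$.
\end{enumerate}
The common length of the $p_i$ can be any member of some infinite arithmetic progression.
\end{theorem}

\begin{corollary}\label{cor:suffix}
For every word $u$ and every $k\ge1$, there are $T^k$ pairwise twins that begin with $u$ and in which the $k$ symbols preceding the last one run through all of $\Gamma^k$.
\end{corollary}

On these inputs, two layers have no information about the $k$ most recent tokens before the current one. No fixed prompt $u$ prevents this.

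\paragraph{The previous token.}
Theorem~\ref{th:dich}(2) cannot be extended to all large $n$, because the required depth depends on the arithmetic of the length.

\begin{proposition}\label{prop:prev}
Let $R(x)$ be the second-to-last symbol of $x$. Then $D_R(n)=2$ if $n-1$ is prime, and $D_R(n)=3$ if $n\equiv2422\pmod{3960}$.
\end{proposition}

\section{Conclusion}

Without position encoding, three attention layers are necessary and sufficient for the memorization theorems of \cite{ygz}. Two layers lose information about word order for every choice of weights, and CoT cannot recover it. The loss can be linear in the length of the input, and it affects every strongly connected finite-state task that one layer cannot already memorize at each length.

{\bf Limitation and Future Work.}
Our lower bounds are for worst-case inputs, and we make no claim about how often twins occur in text. They do not apply when the first layer can learn the position, for example from a position encoding, a reserved start symbol or length-dependent scaling. We have not optimized the widths in Section~\ref{sec:memo}. We do not know the length of the shortest distinct twins. The classification of finite-state tasks that are not strongly connected is also open. In particular, we do not know whether the profile always determines the third symbol of a sentence.

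\appendix

\section{Proofs of results in Section \ref{sec:memo}}

\subsection{Proof of Lemma \ref{lem:type}}
\begin{proof}
Because of the mask, row $i$ of a layer on input $x$ equals the last row of that layer on input $x_{[i]}$. We show by induction over the layers that, once $d$ attention layers have been applied, the last row is a function $h(\tau_d(x))$.

This is true of the embedding, and a layer without attention preserves it. In the next attention layer, a head outputs at the last position
\[
\frac{\E_{\tau\sim\mu_d(x)}\big[\exp\big(h(\tau_d(x))QKh(\tau)^\top\big)\,h(\tau)V\big]}
{\E_{\tau\sim\mu_d(x)}\big[\exp\big(h(\tau_d(x))QKh(\tau)^\top\big)\big]},
\]
which is a function of $\tau_{d+1}(x)$. The rest of the layer acts on each row separately. Finally, $\tau_D$ determines $\tau_d$ for all $d\le D$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:types}}
\begin{proof}
(1) The type $\tau_1$ shows whether a sentence is constant, and with which symbol. Conversely, $\tau_d(c^n)$ does not depend on $n$, by induction on $d$.

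(2) Twins have the same last symbol, count vector and profile, so they have the same type $\tau_2$. For the converse, we claim that the profile of a nonconstant sentence $x$ has an element of multiplicity one.

Let $n=\len(x)$, and let $m<n$ be the length of the longest constant prefix. By Bertrand's postulate there is a prime $p$ with $n/2<p\le n$. Put $k=\max\{p,m+1\}$. The entries of $\Psi(x_{[k]})$ have greatest common divisor $1$. Indeed, if $k=m+1$, one entry is $1$. Otherwise they sum to the prime $p$ and at least two are nonzero. Any other prefix with the same frequency vector would therefore have length at least $2k>n$. This proves the claim.

It follows that the smallest positive mass of $\mu_1(x)$ is $1/n$. So $\tau_2(x)$ determines $n$, and hence $\Pi(x)=n\mu_1(x)$. If $\tau_2(z)=\tau_2(x)$, then $z$ is nonconstant by (1), and so it is a twin of $x$.

(3) The type $\tau_3(x)$ determines the set of all $\tau_2(x_{[i]})$. By the proof of (2), the members that come from nonconstant prefixes give the pairs $(i,x[i])$ for $m<i\le n$. The remaining member gives the common value of $x[1],\dots,x[m]$.
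\end{proof}

\subsection{A lemma for table lookup}

\begin{lemma}\label{lem:lookup}
Let $\mathcal X$ be a set of at most $n$ sentences of length at most $L$ that is closed under taking nonempty prefixes. Let $D\in\{1,2,3\}$, and let $g$ map $\tau_D(\mathcal X)$ to $\Gamma\cup\{\gamma_0\}$. There is a simple transformer of depth $D$ and width $O(n^3L^2)$ with $\widehat\F(x)=g(\tau_D(x))$ for all $x\in\mathcal X$.
\end{lemma}

\begin{proof}
Let $h_d(x)$ be the one-hot code of $\tau_d(x)$ in the set $\tau_d(\mathcal X)$. It has at most $n$ coordinates. The embedding supplies $h_0$. All residual matrices $U$ are identities, and each new quantity is written into coordinates that were zero before.

{\bf Part One: From $h_d$ to $h_{d+1}$ with integer parameters.}
A head with $Q=K=0$ writes the average $\bar h_d(x)$ of $h_d$ over the prefixes of $x$. The vector $v(x)=(h_d(x),\bar h_d(x))$ determines $\tau_{d+1}(x)$ and is determined by it. It takes at most $n$ values on $\mathcal X$.

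Choose a vector $w$ with independent uniform entries in $\{1,\dots,n^2\}$. Two distinct values of $v$ have the same inner product with $w$ with probability at most $n^{-2}$. So some $w$ separates all of them. The inner products are rationals in $[0,2n^2]$ with denominators at most $L$. Hence distinct values of $\xi=2L^2\langle w,v\rangle$ differ by at least $2$.

For a value $\xi_0$, put $k=\lfloor\xi_0\rfloor$. The function
\[
\Relu(\xi-k+1)-\Relu(\xi-k)-\Relu(\xi-k-1)+\Relu(\xi-k-2)
\]
is $1$ on $[k,k+1]$ and $0$ outside $(k-1,k+2)$. So it is $1$ at $\xi_0$ and $0$ at the other values. A feedforward block with $4n$ units therefore writes $h_{d+1}(x)$.

In the output layer, the entry of a symbol $y$ is the sum of the coordinates of $h_D$ that belong to $g^{-1}(y)$.

{\bf Part Two: Parameters in $\{-1,0,1\}$.}
Only the weights and biases that enter the $\Relu$ units can lie outside this set. The coordinates of $h_d$ sum to $1$, so the biases can be absorbed into the weights. The resulting integers have absolute value at most $B=8n^2L^2$. Write $B$ copies of each $h_d$ and $\bar h_d$. An integer weight $j$ is then realized by reading $|j|$ copies with weight $\pm1$. The width is $O(nB)$.
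\end{proof}

\subsection{Proofs of Theorems \ref{th:nocot} and \ref{th:cot}}

\begin{proof}[Proof of Theorem \ref{th:nocot}]
Necessity is Lemma~\ref{lem:type}. For sufficiency with $D\le3$, apply Lemma~\ref{lem:lookup} to the at most $NL$ prefixes of the sentences of $S$. For $D>3$, the types $\tau_D$ and $\tau_3$ identify the same sentences by Proposition~\ref{prop:types}, so we add identity layers to the network of depth three.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:cot}]
(1) Let $\F$ memorize $S$ with CoT. Extend each sentence by its chain, and let $\mathcal X$ be the set of nonempty prefixes of the results. Then $|\mathcal X|\le NL_1$. By Lemma~\ref{lem:type} and Proposition~\ref{prop:types}, $\widehat\F$ is a function of $\tau_3$. Lemma~\ref{lem:lookup} gives a simple transformer of depth three with the same predictions on $\mathcal X$, and hence with the same chains.

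(2) Twins have the same type $\tau_2$, so they receive the same prediction. By \eqref{eq:extend}, they are still twins after it is appended. By induction the chains agree. If the transformer memorizes $S$, then twins in $S$ have equal labels. When $S$ has no constant sentence, Proposition~\ref{prop:types}(2) shows that this is the condition of Theorem~\ref{th:nocot} for $D=2$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:inj}}
We use an analyticity argument of the kind found in \cite{amir,nikolaou}.

\begin{proof}
Take identity residual matrices and zero feedforward blocks. We arrange that after $d$ layers, the first $2^dT$ coordinates of the last row hold an injective function $h_d$ of $\tau_d(x)$, and the other coordinates are zero. Let $h_0$ be the one-hot embedding.

The coordinates of $h_0$ sum to $1$. So for any vector $\lambda$, a head can give position $i$ the score $\langle\lambda,h_d(\tau_d(x_{[i]}))\rangle$. With values $h_d$, its output is $\nabla\log Z_{\mu_d(x)}(\lambda)$, where
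\[
Z_\mu(\lambda)=\E_{\tau\sim\mu}\exp\langle\lambda,h_d(\tau)\rangle .
\]
If $\nabla\log Z_\mu$ and $\nabla\log Z_\nu$ agree everywhere, then $Z_\mu=Z_\nu$, since both equal $1$ at $\lambda=0$. Then $\mu=\nu$, because $h_d$ is injective and distinct exponentials are linearly independent.

So for $\mu\ne\nu$, these two analytic maps agree only on a null set. Only countably many distributions $\mu_d(x)$ occur, and hence one $\lambda$ separates them all. Writing the output of this head next to $h_d$ gives $h_{d+1}$. After three layers, apply Proposition~\ref{prop:types}(3).
\end{proof}

\section{Proofs of results in Section \ref{sec:nec}}

\subsection{Proof of Lemma \ref{lem:seven}}
\begin{proof}
Multiplying a vector by $\sigma_\eps>0$ does not change its normalization. Thus
\begin{align*}
[P_\eps]&=[X+ir\,\e_a+js\,\e_b],\\
[P_\eps-\e_a]&=[X-(js+kt)\,\e_a+js\,\e_b],\\
[P_\eps-\e_b]&=[X+ir\,\e_a-(ir+kt)\,\e_b].
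\end{align*}
The right-hand sides also make sense for $\eps=0$. There they all equal $[X]$, and the four terms of \eqref{eq:swap} cancel. So we may extend the sum over all eight values of $\eps$. The first line does not depend on $k$, the second does not depend on $i$, and the third does not depend on $j$. Hence each of the four terms of \eqref{eq:swap} has alternating sum zero.
\end{proof}

We use the lemma as follows. A \emph{slot at $P$} is a pair of adjacent positions that holds $ab$ or $ba$ and ends a prefix with count vector $P$. Suppose that a sentence has disjoint slots at the seven points $P_\eps$. The \emph{standard filling} puts $ab$ in the slots with $i+j+k$ odd and $ba$ in the others. Reversing one slot does not change the counts at any other. So by \eqref{eq:swap} and Lemma~\ref{lem:seven}, reversing all seven slots of the standard filling preserves the profile.

\subsection{Proof of Theorem \ref{th:many}}\label{app:many}
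\begin{proof}
{\bf Part One: The points.}
Take $(r,s,t)=(3,6,2)$. The seven numbers $\sigma_\eps$ are $2,3,5,6,8,9,11$. They all divide $3960$, and the ratio of a larger one to a smaller one is at least $9/8$. For an integer $h\ge0$, let $P_{\eps,h}$ be the points of Lemma~\ref{lem:seven} for
\[
X_h=(2472,2370)+3960h\,(1,1).
\]
For $h=0$ these are the points in the table of Theorem~\ref{th:pair}. Hence they are integer points for every $h$.

Let $m=\lfloor L/35640\rfloor$. We may assume $m\ge1$. Use the values $8m\le h<9m$. Both coordinates of $\sigma_\eps P_{\eps,h}$ then lie strictly between $3960\cdot8m$ and $3960\cdot9m$. So if $\sigma_{\eps'}>\sigma_\eps$, then in each coordinate
\[
P_{\eps',h'}<\frac{3960\cdot9m}{\sigma_{\eps'}}\le\frac{3960\cdot8m}{\sigma_\eps}<P_{\eps,h}.
\]
For fixed $\eps$, both coordinates increase strictly with $h$. Thus the $7m$ points can be listed in an order that is strictly increasing in both coordinates.

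{\bf Part Two: The twins.}
Consecutive points in this list differ by at least $(1,1)$. So there is a sentence with disjoint slots at all $7m$ points that ends with the last slot. Its length is less than $3960\cdot9m\le L$. Append copies of $a$ to reach length $L$.

Start from the standard filling. For each $h$ independently, either keep or reverse its seven slots. This gives $2^m$ distinct sentences with the same profile and the same last symbol.

{\bf Part Three: The language.}
Take $L=35640\lceil\log_2N\rceil$, and choose $N$ of these twins. Label them so that no label is used more than $\lceil N/T\rceil$ times. A transformer with at most two attention layers behaves identically on all of them, which proves (2).

The sentences are nonconstant, so Theorem~\ref{th:nocot} gives (1) without CoT. For CoT, use Lemma~\ref{lem:lookup} with $D=3$ to predict $y$ on $x$ and $\gamma_0$ on $xy$, for each labelled sentence $(x,y)$. These requirements are consistent, because all the sentences $x$ have the same length.
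\end{proof}

\subsection{Proof of Proposition \ref{prop:pos}}
\begin{proof}
(1) Encode the positions $1,\dots,2423$ by one-hot vectors in separate coordinates. The lookup in Part One of Lemma~\ref{lem:lookup} lets the first feedforward block write a one-hot code of the pair $(x[i],i)$. The second layer averages these codes, and the average determines the whole input. A second lookup then predicts $b$ on $x^*$, $a$ on $z^*$, and $\gamma_0$ on $x^*b$ and $z^*a$.

(2) Let $c$ be the first symbol of a sentence $x$ of $S$. The only element of the support of $\mu_1(x)$ whose frequency vector has an entry $1$ is $(c,\e_c)$, so the support determines $c$. The frequency of $c$ at position $i$ is $1/i$, so the support also determines every pair $(i,x[i])$. Hence $\tau_2$ is injective on the sentences of $S$, and Theorem~\ref{th:nocot} applies.
\end{proof}

\section{Proofs of results in Section \ref{sec:fs}}

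We need a version of the seven swaps in which the last swap is prescribed and the other six form three pairs that an automaton ignores. The first lemma makes the two points of each pair congruent modulo a given number. The second uses this to cancel the pair.

\subsection{Integer points with prescribed residues}

\begin{lemma}\label{lem:crt}
Let $a\ne b$ be symbols and let $K,C$ be positive integers. There are positive integers $r,s,t$ with $s>Ct$ and $r>s+t$, a positive integer $M$ coprime to $K$, and a vector $\rho\in\Z^T$ with the following property. For every $P\equiv\rho\pmod M$, the points of Lemma~\ref{lem:seven} for $X=tP$ are integer vectors, $P_{001}=P$, and
\[
P_{ij0}\equiv P_{ij1}\pmod K\qquad\text{for all }(i,j)\ne(0,0).
\]
\end{lemma}

\begin{proof}
{\bf Step one: The choice of $r,s,t$.}
Put $t=12K$, $s=Ct+1$ and $A=s(s+t)(s-t)$. Then $A>0$ and $A\equiv1\pmod t$. So every prime factor of $A$ is at least $5$ and does not divide $t$. Modulo such a prime, some residue differs from all of $0,-t,-s,-s-t$. By the Chinese remainder theorem, there is an $r>s+t$ such that $r\equiv-2\pmod t$ and the four numbers
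\begin{equation}\label{eq:four}
r,\qquad r+t,\qquad r+s,\qquad r+s+t
\end{equation}
are coprime to $A$.

{\bf Step two: Six coprime moduli.}
For $\eps=(i,j,k)$ with $(i,j)\ne(0,0)$, put $m_\eps=\sigma_\eps/2$ if $(i,j)=(1,0)$, and $m_\eps=\sigma_\eps$ otherwise. Modulo $6K$ we have
\begin{equation}\label{eq:units}
m_{010}\equiv m_{011}\equiv1,\qquad m_{100}\equiv m_{101}\equiv m_{110}\equiv m_{111}\equiv-1 .
\end{equation}
In particular, every $m_\eps$ is odd and coprime to $t$.

Suppose that a prime $p$ divides two of the $m_\eps$. Since $p\nmid t$, these two are not $s$ and $s+t$. So $p$ divides a number in \eqref{eq:four}, and hence $p\nmid A$. Then $p$ divides neither $s$ nor $s+t$, so it divides two numbers in \eqref{eq:four}. Their difference is one of $t,s,s+t,s-t$, which contradicts $p\nmid tA$. Thus the six moduli are pairwise coprime. Let $M$ be their product.

{\bf Step three: The points.}
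Put $Y_{ij}=tP+ir\,\e_a+js\,\e_b$. Since $t$ is invertible modulo $m_{ijk}$, the condition $Y_{ij}\equiv0\pmod{m_{ijk}}$ prescribes $P$ modulo $m_{ijk}$. Together, the six conditions say that $P\equiv\rho\pmod M$ for some $\rho$.

The vector $Y_{10}$ is even and $m_{10k}$ is odd. So under these conditions, $\sigma_{ijk}$ divides $Y_{ij}$ in all six cases, and the points are integral. Clearly $P_{001}=P$. Finally, $m_{ij0}P_{ij0}=m_{ij1}P_{ij1}$, so \eqref{eq:units} gives the congruence modulo $K$.
\end{proof}

\subsection{A pair of slots that the automaton ignores}

Fix an automaton. Write $v\sim w$ if the words $v$ and $w$ induce the same map on its states. Let $K$ be the factorial of the number of states, so that $w^{2K}\sim w^K$ for every word $w$. Choose a word $\omega_0$ whose map has an image of the smallest possible size. With $\Gamma=\{c_1,\dots,c_T\}$, put
\[
\omega=\big(\omega_0\,c_1^Kc_2^K\cdots c_T^K\big)^K .
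\]
This is the usual choice of an idempotent in the minimal ideal of the transition monoid. It has three properties.
\begin{itemize}
\item[(a)] $\omega\omega\sim\omega$ and $\Psi(\omega)\equiv0\pmod K$.
\item[(b)] We can add any nonnegative multiple of $K$ to each count of $\omega$ without changing its map, by lengthening the factors $c_i^K$.
\item[(c)] $\omega(w\omega)^K\sim\omega$ for every word $w$.
\end{itemize}
Properties (a) and (b) are immediate. For (c), the map of $(w\omega)^K$ is idempotent, so it fixes its image pointwise. This image is contained in the image of $\omega$. The two are equal, because $\omega$ contains $\omega_0$ and so has an image of the smallest size. Hence reading $(w\omega)^K$ after $\omega$ changes nothing.

\begin{lemma}\label{lem:block}
For symbols $a\ne b$ and a word $f$, consider the block
\[
B=\omega f\omega\;\square\;\omega(ab\,\omega)^{K-1}\;\square\;\omega(ba\,\omega)^{K-1}\,(f\omega)^{K-1},
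\]
where one box holds $ab$ and the other holds $ba$. In either order, $B\sim\omega$ and $\Psi(B)\equiv0\pmod K$. The two prefixes of $B$ that end with a box both have count vector congruent to $\Psi(f)+\e_a+\e_b$ modulo $K$.
\end{lemma}

\begin{proof}
The congruences follow from (a). Write $B=\omega f\,B'\,(f\omega)^{K-1}$. By (c), the two orders give
\begin{align*}
B'&=\omega(ab\,\omega)^K(ba\,\omega)^K\sim\omega(ba\,\omega)^K\sim\omega,\\
B'&=\omega\,ba\,\omega(ab\,\omega)^K(ba\,\omega)^{K-1}\sim\omega(ba\,\omega)^K\sim\omega .
\end{align*}
In both cases $B\sim\omega(f\omega)^K\sim\omega$.
\end{proof}

\subsection{Proof of Theorem \ref{th:hide}}
\begin{proof}
Take $K$ and $\omega$ as above. By strong connectivity, there is a word $v$ such that $u\omega v$ takes the initial state to itself. The proof has four parts.

{\bf Part One: The swaps to be hidden.}
For each $i$, fix a sequence of swaps of adjacent distinct symbols that turns $w_1$ into $w_i$, using the empty sequence for $i=1$. Number all the swaps in all these sequences by $l=1,\dots,J$. Let $I_i$ be the set of numbers used for $w_i$, so that the sets $I_i$ are disjoint. Swap $l$ replaces a factor $a_lb_l$ by $b_la_l$, at the end of a prefix with some count vector $\delta_l$. By \eqref{eq:swap}, every word $p$ with $\Psi(p)=P$ satisfies
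\begin{equation}\label{eq:tail}
\Pi(pw_1)-\Pi(pw_i)=\sum_{l\in I_i}\partial_{a_lb_l}(P+\delta_l).
\end{equation}

{\bf Part Two: Six earlier points for each swap.}
For $l=1,\dots,J$ in turn, apply Lemma~\ref{lem:crt} to $a_l,b_l$, with $KM_1\cdots M_{l-1}$ in place of $K$, and with $C$ larger than all the ratios $\sigma_\eps/t$ obtained so far. This gives $r_l,s_l,t_l,M_l,\rho_l$. The numbers $K,M_1,\dots,M_J$ are pairwise coprime. So the conditions
\[
P\equiv\Psi(uv)\pmod K,\qquad P+\delta_l\equiv\rho_l\pmod{M_l}\quad(1\le l\le J)
\]
define a residue class of vectors $P$. For $P$ in this class, let $P_{l,\eps}$ be the seven integer points for $X=t_l(P+\delta_l)$. Then $P_{l,001}=P+\delta_l$. Call the other $6J$ points \emph{auxiliary}.

An auxiliary point equals $(t_l/\sigma_{l,\eps})P$ plus a vector that does not depend on $P$. For each $l$,
\[
t_l<s_l<s_l+t_l<r_l<r_l+t_l<r_l+s_l<r_l+s_l+t_l .
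\]
Together with the choice of $C$, this shows that the $6J$ coefficients $t_l/\sigma_{l,\eps}$ are distinct and lie in $(0,1)$. List the auxiliary points by increasing coefficient. The list splits into $3J$ consecutive pairs, and the two points of a pair have the same $l$ and differ only in the last bit of $\eps$. By Lemma~\ref{lem:crt}, they are congruent modulo $K$.

Put $0$ at the start of the list and $P$ at its end. As the smallest coordinate of $P$ tends to infinity, so does every coordinate of every difference between consecutive members.

{\bf Part Three: A word through these points.}
For the $g$-th pair, let $B_g$ be the block of Lemma~\ref{lem:block} for the symbols $a_l,b_l$ of that pair. Choose its word $f$, with all counts below $K$, so that $\Psi(uf)+\e_{a_l}+\e_{b_l}$ is congruent to the points of the pair modulo $K$. Form the template
\[
u\,B_1B_2\cdots B_{3J}\,\omega\,v .
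\]
Its length is bounded independently of $P$. By Lemma~\ref{lem:block}, the count vector at the end of each box is congruent modulo $K$ to the corresponding auxiliary point. The total count vector is congruent to $P$.

There is a copy of $\omega$ between $u$ and the first box, between any two consecutive boxes, and after the last box. Let all coordinates of $P$ be large. By (b), we can lengthen these copies so that each box becomes a slot exactly at its auxiliary point and the total count vector becomes exactly $P$. Whenever the two slots of each pair are filled in opposite orders, the resulting word has the same map as $u\omega v$.

{\bf Part Four: The words $p_i$.}
Let $p_1$ be given by the standard filling. Let $p_i$ be obtained from $p_1$ by reversing the six slots of every $l\in I_i$. In each $p_i$, the two slots of a pair are filled in opposite orders. So $p_i$ begins with $u$ and $p_i\sim u\omega v$, which proves (1).

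Write $|\eps|$ for the sum of the bits of $\eps$. The swaps in \eqref{eq:tail} supply the terms with $\eps=001$, and the reversed slots supply the others. By Lemma~\ref{lem:seven},
\[
\Pi(p_1w_1)-\Pi(p_iw_i)=\sum_{l\in I_i}\ \sum_{\eps\ne0}(-1)^{|\eps|+1}\,\partial_{a_lb_l}(P_{l,\eps})=0 .
\]
This proves (2). Adding nonnegative multiples of $KM_1\cdots M_J$ to one coordinate of $P$ gives the arithmetic progression of lengths.
\end{proof}

\subsection{Proofs of Theorem \ref{th:dich}, Corollary \ref{cor:suffix} and Proposition \ref{prop:prev}}

\begin{proof}[Proof of Theorem \ref{th:dich}]
(1) Among sentences of length $n$, the type $\tau_1$ determines the count vector and the last symbol. Apply Theorem~\ref{th:nocot} with $D=1$.

(2) There are sentences $w_1,w_2$ with the same count vector, and a symbol $c$, such that $R(w_1c)\ne R(w_2c)$. Take $p_1,p_2$ from Theorem~\ref{th:hide}. They fix the initial state, so $R(p_iw_ic)=R(w_ic)$. By \eqref{eq:extend}, the sentences $p_1w_1c$ and $p_2w_2c$ are twins. Their labels differ, so two attention layers fail at their length, with or without CoT. These lengths include an infinite arithmetic progression.
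\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:suffix}]
Pad each word of $\Gamma^k$ on the left so that it contains exactly $k$ copies of every symbol. Apply Theorem~\ref{th:hide} to these $T^k$ sentences and the one-state automaton. Then append a common symbol.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:prev}]
For $n\ge3$, the sentences $a^{n-3}aba$ and $a^{n-3}baa$ have different labels. They have the same type $\tau_1$, and this remains true after any common extension. So $D_R(n)\ge2$.

Let $n-1$ be prime, and let $xc$ and $zc$ be sentences of length $n$ with the same type $\tau_2$. Then $\Pi(x)=\Pi(z)$. If $x$ is constant, then $x=z$. Otherwise, the entries of $\Psi(x)=\Psi(z)$ have greatest common divisor $1$. So the frequency vector $[\Psi(x)]$ occurs only at the last position of $x$ and only at the last position of $z$. Hence $x$ and $z$ end in the same symbol, and Theorem~\ref{th:nocot} gives $D_R(n)=2$.

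Let $n=2422+3960h$ with $h\ge0$. Use the seven points $P_{\eps,h}$ of Appendix~\ref{app:many}. Each coordinate of $\sigma_\eps P_{\eps,h}$ is at least $2370$ and varies by at most $6$ with $\eps$, while distinct $\sigma_\eps$ differ by a factor of at least $9/8$. So the points increase strictly in both coordinates as $\sigma_\eps$ decreases. The last one is $X_h/2$, whose coordinates sum to $n-1$.

Take a sentence with slots at these points that ends with the last slot, and append $a$. The standard filling and its reversal are twins of length $n$ with different second-to-last symbols. Hence $D_R(n)=3$.
\end{proof}

\end{document}
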